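# A SHORT PROOF FOR INCREMENTAL METRIC BIPARTITE MATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Assigning requests to servers at small total distance is a basic task in logistics and in the comparison of distributions. Seth, Garg, Bhore, Raghvendra and Das showed that when requests arrive one at a time in any metric space with $n$ servers, an $O(1/\delta^{0.631})$-approximate minimum-cost matching can be maintained deterministically in $\widetilde O(n^{1+\delta})$ amortized time. We give a short, self-contained proof of their theorem. The algorithm is deferred acceptance: requests make offers from a growing budget, and each server keeps the best offer it has seen. One potential function bounds both the cost of the matching and the number of requests with large budgets. The argument needs no scaled metrics and no exact matching subroutine, and it removes a factor of $\log^2(1/\delta)$ from the update time.

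## 1 INTRODUCTION

A dispatcher with a fixed fleet must revise its assignment whenever a customer appears. A similar need arises when the 1-Wasserstein distance is estimated from a stream of samples. In both cases, one would like to repair the matching in roughly the time it takes to read the distances from the new point.

Seth et al. (2026) showed that this is possible in every metric space, at the price of a constant approximation factor. Their algorithm maintains dual solutions in a hierarchy of rounded metrics, updates them by push and relabel operations, and runs the Hungarian algorithm at the top of the hierarchy. Much of the analysis goes into controlling the rounding and coordinating these parts. This suggests a question:

> *Can a single proposal process on the original distances achieve the same guarantee?*

We show that it can. The problem is as follows.

**Problem 1 (Incremental Metric Bipartite Matching)** *A set $S$ of $n\ge 2$ servers in a metric space $(X,d)$ is given. Up to $n$ requests $r_1,r_2,\dots\in X$ are revealed in turn. After the $j$-th arrival, the algorithm must hold a matching of $r_1,\dots,r_j$ to distinct servers. Earlier requests may be reassigned. The cost $w(M)$ of a matching $M$ is its total length, and it is compared with the minimum possible cost $\mathrm{OPT}_j$.*

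### 1.1 OUR CONTRIBUTIONS

Let $\alpha=\log_3 2$, and let $\Delta$ be the ratio of the largest distance to the smallest nonzero distance.

**Theorem 1** *For every $0<\delta\le 1$, a deterministic algorithm for Problem 1 maintains a $(12/\delta^{\alpha})$-approximate matching with amortized update time*
$$O\big(n^{1+\delta}\log(n\Delta)\big).$$
*The amortized bound holds over every prefix of the request sequence, and its constant does not depend on $\delta$.*

This implies Theorem 1 of Seth et al. (2026), which gives ratio $O(1/\delta^\alpha)$ with amortized time $O(n^{1+\delta}\log^2(1/\delta)\log(n\Delta))$. Our main contribution is the proof. It consists of four short lemmas and a doubling argument, and it uses no outside result.

### 1.2 RELATED WORK

Agarwal & Sharathkumar (2014) obtained the ratio $O(1/\delta^\alpha)$ for the static problem in $O(n^{2+\delta})$ time. From their work we take the use of levels, the exponents $3^i\delta$, and the alternating-path argument of Lemma 1. Seth et al. (2026) made this hierarchy incremental, and theirs is the only earlier proof of the theorem that we know. We keep three of their ideas: lower levels may take servers from higher ones, each request sorts the servers by distance, and the guess for the optimum doubles when a level becomes too crowded.

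Deferred acceptance is due to Gale & Shapley (1962). Versions with rising prices for the assignment problem were developed by Crawford & Knoer (1981), Demange et al. (1986) and Bertsekas (1988). Our Lemma 2 is a form of the approximate complementary slackness that these auctions satisfy. Zheng & Henzinger (2023) observed that an auction whose bidders work through presorted lists tolerates insertions of bidders and deletions of goods. Each of our levels relies on the same monotonicity. Resuming an interrupted scan is the current-arc device of Goldberg & Tarjan (1988).

In other directions, Goranci et al. (2025) treat fully dynamic matching in low-dimensional Euclidean space. Chen et al. (2024) maintain approximate minimum-cost flows under edge insertions in almost-linear total time, using interior point methods and dynamic graph data structures.

### 1.3 OVERVIEW OF TECHNIQUES

An auction in which $m$ requests raise their budgets in steps of $\eta$ has additive error $\eta m$. On the other hand, each request that drops out with budget $\eta'$ contributes $\eta'$ to the dual objective. The requests that drop out can therefore enter a second auction *with step $\eta'$*, because the first auction has already paid for the error of the second.

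We thus use one sequence $\eta_0<\eta_1<\cdots$, in which $\eta_i$ is both the budget at which level $i$ begins and the step inside level $i$. With this choice, the quantity
$$\mathrm{OPT}+(\text{cost of the matching below level } i)+\eta_i\cdot(\text{number of requests that reach level } i)$$
at most doubles from one level to the next. The second term gives the approximation ratio, and the third shows that few requests reach high levels. In Seth et al. (2026), these conclusions need a comparison of the rounded metrics, a $(1+\varepsilon)$-analysis of each level, and a separate induction for the level sizes (their Lemmas 9, 10 and 14 and Corollary 1).

We also fix in advance the order in which a request makes its offers. There is then no search for admissible edges and no slack computation, and the running time follows by counting offers.

## 2 PRELIMINARIES

Distance queries and arithmetic operations take unit time. Several requests or servers may share a location. We write $R$ for the set of requests inserted so far, and $\mathrm{OPT}$ for the minimum cost of matching all of $R$ into $S$. The following lemma is our only use of the triangle inequality.

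**Lemma 1** *Let $M$ be a partial matching between $R$ and $S$. The requests not covered by $M$ can be matched to distinct servers not covered by $M$ at cost at most $\mathrm{OPT}+w(M)$.*

***Proof.*** Let $M^\star$ be an optimal matching of $R$. From a request not covered by $M$, follow edges of $M^\star$ and $M$ alternately for as long as possible. Since $M^\star$ covers every request, the path ends at a server not covered by $M$. These paths are distinct components of $M\cup M^\star$, so they are vertex-disjoint. Match the two ends of each path and apply the triangle inequality. □

**Parameters.** Until Section 3.2, fix a real $\omega>0$ and an integer $N\ge2$. For $i\ge0$, define the *capacity* and the *step* of level $i$ by
$$m_i=2^{-i}N^{1-(3^i-1)\delta/2},\qquad \eta_i=\frac{2^i\omega}{m_i}. \tag{1}$$
Then $m_0=N$, $\eta_0=\omega/N$ and $\eta_{i+1}/\eta_i=4N^{3^i\delta}$. Hence
$$m_i^2\cdot\frac{\eta_{i+1}}{\eta_i}=4^{1-i}N^{2+\delta}. \tag{2}$$
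Put $L=1+\lceil\log_3(1/\delta)\rceil$. Since $(3^L-1)\delta\ge 3-\delta\ge2$ and $L<2+\log_3(1/\delta)$, we have
$$m_L<1\qquad\text{and}\qquad 2^L<4/\delta^\alpha. \tag{3}$$

## 3 INCREMENTAL DEFERRED-ACCEPTANCE ALGORITHM

A *run* with parameters $(\omega,N)$ starts from the empty matching and inserts at most $N/2$ requests, one at a time. We write $M$ for its current matching.

**Requests.** A request $r$ has a *budget* $y(r)$, initially $\eta_0$. Its *level* is the index $i$ with $\eta_i\le y(r)<\eta_{i+1}$. It also has a linked list $\mathcal L_r$, which initially contains all servers in order of increasing distance from $r$, and a cursor, which starts at the head of the list.

**Servers.** An *offer* from $r$ to a server $s$ consists of the level of $r$ and the *price* $y(r)-d(r,s)$. Servers prefer offers of lower level and, within a level, offers of strictly higher price. The *level* of a server is the level of the offer it holds, or $\infty$ if it is free.

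**Insertion.** The new request starts out free. While there is a free request $r$, let $i$ be its level and perform one of the following steps.

- **Propose.** If the cursor of $r$ is at a server $s$ with $d(r,s)\le y(r)$, advance the cursor and make an offer to $s$.
  - If $s$ is free or prefers this offer to the one it holds, match $s$ to $r$. The former partner of $s$, if any, becomes free.
  - If $s$ has level less than $i$, delete $s$ from $\mathcal L_r$.
- **Raise.** Otherwise, the cursor has passed every listed server within distance $y(r)$. Set $y(r)\leftarrow\min\{y(r)+\eta_i,\ \eta_{i+1}\}$ and return the cursor to the head of $\mathcal L_r$. If more than $m_{i+1}$ requests now have level at least $i+1$, the run *overflows* and stops.

At most one request is free at any time. A displaced request keeps its budget and resumes from its cursor.

### 3.1 ANALYSIS

Let $R_i$ and $S_i$ be the current sets of requests and servers of level at least $i$. The following facts are immediate from the rules.

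**Observation 1** *Budgets only grow, and the offer held by a server only improves. Thus $R_i$ only grows and $S_i$ only shrinks. If $(r,s)\in M$, then $r$ and $s$ have the same level, and $s$ holds the price $y(r)-d(r,s)\ge0$.*

Let $M^i$ and $M^{<i}$ consist of the matched pairs of level $i$ and of level less than $i$, respectively. For $s\in S_i$, let $p_i(s)$ be the price held by $s$ if its level is exactly $i$, and let $p_i(s)=0$ otherwise.

**Cost.** We first show that the budget of a request runs at most one step ahead of the prices.

**Lemma 2** *At all times, every $r\in R_i$ and $s\in S_i$ satisfy*
$$\min\{y(r),\eta_{i+1}\}\le d(r,s)+p_i(s)+\eta_i.$$

***Proof.*** This is clear if $y(r)=\eta_i$. Otherwise $r$ has performed a raise at level $i$. Let $b$ be its budget just before the last such raise. The left side is at most $b+\eta_i$, so it suffices to show that $b\le d(r,s)+p_i(s)$. We may assume $d(r,s)\le b$.

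The server $s$ has always had level at least $i$, so $r$ had not deleted it before that raise. Hence $r$ made $s$ an offer of level $i$ and price $b-d(r,s)$. The offer that $s$ now holds is at least as good, and its level is not less than $i$. It therefore has level $i$ and price $p_i(s)\ge b-d(r,s)$. □

The next lemma is the core of the proof.

**Lemma 3** *Whenever all requests of level less than $k$ are matched,*
$$w(M^{<k})+\eta_k|R_k|\le 2^k\,(\mathrm{OPT}+\omega/2).$$

***Proof.*** Define
$$\Psi_i=\mathrm{OPT}+w(M^{<i})+\eta_i|R_i|.$$
Since $|R|\le N/2$, we have $\Psi_0\le \mathrm{OPT}+\omega/2$. It remains to show that $\Psi_{i+1}\le2\Psi_i$ for $i<k$.

The requests and servers not covered by $M^{<i}$ are exactly $R_i$ and $S_i$. By Lemma 1, there is a matching of $R_i$ into $S_i$ of cost at most $\mathrm{OPT}+w(M^{<i})$. Sum Lemma 2 over its edges, and put $P=\sum_{s\in S_i}p_i(s)$. Prices are nonnegative, so the right sides add up to at most $\Psi_i+P$. On the left, each request of $R_{i+1}$ contributes $\eta_{i+1}$. The requests of level $i$ are all matched, so their budgets add up to $w(M^i)+P$ by Observation 1. Cancelling $P$ gives
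$$w(M^i)+\eta_{i+1}|R_{i+1}|\le\Psi_i.$$
Adding the inequality $\mathrm{OPT}+w(M^{<i})\le\Psi_i$ yields $\Psi_{i+1}\le2\Psi_i$. □

**Corollary 1**

1. *After each completed insertion, $w(M)\le(4/\delta^{\alpha})(\mathrm{OPT}+\omega/2)$.*
2. *If the run overflows, then $\omega<2\,\mathrm{OPT}$.*

***Proof.*** After a completed insertion, every request is matched and $|R_L|\le m_L<1$. Thus $M=M^{<L}$, and part 1 follows from Lemma 3 and (3).

At an overflow, the only free request has just reached a level $k$ with $|R_k|>m_k$. By (1) and Lemma 3,
$$2^k\omega=\eta_km_k<\eta_k|R_k|\le2^k(\mathrm{OPT}+\omega/2),$$
which gives part 2. □

**Update Time.** The steps that one request performs at one value of its budget form a *sweep*. A sweep contains at most one proposal to each server and at most one raise, which ends it.

**Lemma 4** *Given the sorted order of the servers for each request, a run takes $O(Nn+N^{2+\delta})$ time, whether or not it overflows.*

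***Proof.*** Before every step we have $|R_i|\le m_i$ for all $i$. Since $R_i$ only grows, at most $m_i$ requests ever perform a step at level $i$. Their budgets at that level are positive multiples of $\eta_i$ below $\eta_{i+1}$. So there are at most $m_i\eta_{i+1}/\eta_i$ sweeps at level $i$, and none if $m_i<1$. In particular, the run is finite.

For each pair $(r,s)$, set aside the last two proposals from $r$ to $s$, or all of them if there are fewer. This accounts for at most $Nn$ steps.

Consider any other proposal from $r$ to $s$, made in a sweep $\sigma$ at level $i$. Just after it, $s$ has level at most $i$. The next proposal from $r$ to $s$ comes after $\sigma$ ends. It is not the last one, so it does not delete $s$, and therefore $s$ still has level at least $i$ at that time. Server levels never increase, so $s$ has level exactly $i$ when $\sigma$ ends. At that moment at most $|R_i|\le m_i$ servers have level $i$.

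Hence, apart from the proposals set aside, a sweep at level $i$ has at most $m_i+1\le2m_i$ steps. By (2), the total number of steps is at most
$$Nn+\sum_{i\ge0}2m_i^2\,\frac{\eta_{i+1}}{\eta_i}\le Nn+11N^{2+\delta}.$$
Each step takes constant time if we store the levels and the counts $|R_i|$, and compute $m_i$ and $\eta_i$ when they are first needed. Setting up the lists takes $O(Nn)$ time. □

### 3.2 CHOOSING $\omega$ AND $N$

***Proof of Theorem 1.*** When a request arrives, sort the servers by their distance from it in $O(n\log n)$ time, and save this order for all runs.

As long as each arriving request has a free server at distance zero, match it there at no cost. Let $r$ be the first request for which this fails, and let $\omega_0$ be the smallest positive distance from $r$ to a server. The location of $r$ now holds more requests than servers, so $\mathrm{OPT}_j\ge\omega_0$ from this arrival on. Set $\omega=\omega_0$.

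From then on, when $j$ requests have arrived, let $N$ be the least power of two with $N\ge2j$. Double $\omega$ whenever a run overflows. Each time $\omega$ or $N$ is set or changed, start a new run and insert $r_1,\dots,r_j$ into it. All other arrivals are inserted into the current run.

*Approximation.* The inequality $\omega\le4\,\mathrm{OPT}_j$ holds initially. It is preserved because $\mathrm{OPT}_j$ is nondecreasing in $j$ and, by Corollary 1(2), $\omega$ is doubled only when $\omega<2\,\mathrm{OPT}_{j'}$ for some $j'\le j$. In particular, each arrival causes only finitely many restarts. Once $r_j$ has been processed, Corollary 1(1) gives
$$w(M)\le(12/\delta^\alpha)\,\mathrm{OPT}_j.$$

*Time.* Since $\mathrm{OPT}_j\le n\Delta\omega_0$, the value $\omega$ doubles at most $\log_2(4n\Delta)$ times. The value $N$ changes at most $\log_2(4n)$ times. The first $j$ arrivals therefore involve $O(\log(n\Delta))$ runs, each with $N<4j$. By Lemma 4, their total time, including sorting, is
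$$O\big((jn+j^{2+\delta})\log(n\Delta)\big)=O\big(j\cdot n^{1+\delta}\log(n\Delta)\big).\qquad\square$$
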